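# The least degree of a smoothing spline for the max function on the homogeneous Morgan–Scott partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spline smoothing homotopy method replaces the maximum of $m$ constraints by a $C^2$ cubic spline on the homogeneous Morgan–Scott partition of type two. We ask what degree is needed for more smoothness. For all $m\ge2$ and $r\ge1$, we prove that the least degree of a $C^r$ spline on this partition at bounded distance from the max function is $r+1+(m-1)\lfloor (r-1)/2\rfloor$. Thus the cubic has no quartic $C^3$ analogue on this partition: a third derivative requires degree $m+3$. We give a convex spline of least degree in closed form, and we find the dimension of the family of all such approximations in every degree. On the coarser partition that ignores the order of the active constraints, the least degree is $2^{m-1}(r-1)+2$.

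**Keywords:** max function; multivariate spline; Morgan–Scott partition; supersmoothness; homotopy method

**AMS Subject Classifications:** 41A15; 65D07; 90C30

## 1. Introduction

The constraints of the nonlinear program

$$\min f(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i=1,\dots,m, \tag{1}$$

can be merged into the single nonsmooth constraint $\max_i g_i(x)\le0$. Smoothing methods then replace $z_{\max}=\max\{z_1,\dots,z_m\}$ by a smooth function.

In [1], Zhao, Wang and Mou constructed a $C^2$ cubic spline for this purpose. For $z_{i_1}\ge\dots\ge z_{i_m}$ it is

$$s_3^2(z;\varepsilon)=z_{i_1}+\sum_{l=1}^{m-1}\frac{1}{3l(l+1)\varepsilon^2}\Big(\varepsilon-\sum_{j=1}^{l}(z_{i_j}-z_{i_{l+1}})\Big)_+^3 . \tag{2}$$

Its cells form the homogeneous Morgan–Scott partition of type two. Each polynomial piece involves only nearly maximal coordinates, and its formula does not depend on $m$.

In [2], Dong, Yu and Zhao used (2) in a globally convergent homotopy method for (1). Their homotopy contains the gradient of the spline, so the classical Sard theorem would call for a $C^3$ spline. To work with a cubic rather than a quartic, they applied Bates's refinement [3] of that theorem. This leads to a question. Does the quartic exist, and what degree does $C^r$ smoothness require on this partition?

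For $r=1$ there is a quadratic, namely the Euclidean smoothing of Nesterov [4], whose gradient is the sparsemax map [5]. For $r=2$ there is (2). We know of no construction or lower bound on this partition for $r\ge3$ and general $m$.

The closest results concern other partitions. Multivariate splines can be forced to have extra smoothness along faces [6,7]. In [8,9], it was shown that $C^r$ finite elements built from supersplines on general $n$-dimensional triangulations require this smoothness to double with each codimension, and that their least degree is $2^nr+1$. Elements on Alfeld splits were constructed in [10]. In [11], Schenck obtained the dimension of the spline spaces on the Alfeld split from a theorem of Terao [12]. These results do not cover the present partition.

In this paper we prove that the least degree of a $C^r$ spline on this partition that approximates $z_{\max}$ uniformly is

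$$d_0=r+1+(m-1)\Big\lfloor\frac{r-1}{2}\Big\rfloor\qquad(m\ge2,\ r\ge1). \tag{3}$$

Hence $C^2$ is the highest smoothness available there in a degree independent of $m$. We also determine all such splines in every degree. An optimal one is given by an integral of a probability from the birthday problem. It is convex and retains the active set property of (2).

The proof uses a Laplace transform in $\varepsilon$, which removes the faces that depend on $\varepsilon$. After this transform, averaging over exponential noise is a bijection that adds two derivatives. Gaining smoothness by convolution is the idea behind box splines [13], and an analogous period of two appears in [11,12].

Section 2 contains definitions and two standard lemmas. Section 3 studies the transform and the averaging operator, and Section 4 proves the main theorem. Section 5 treats the unsorted partition and ends with examples and remarks.

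## 2. Splines on the homogeneous Morgan–Scott partition

Fix $m\ge2$, and write $\mathbf 1=(1,\dots,1)$ and $\partial_i=\partial/\partial z_i$. The zero polynomial has degree $-\infty$.

A *word* $\sigma=i_1\dots i_k$ is a sequence of distinct elements of $\{1,\dots,m\}$, nonempty unless stated otherwise. Its length is $|\sigma|=k$, and $\sigma'$ is obtained by deleting its last letter. Put

$$\ell_\sigma(z)=\sum_{j=1}^k(z_{i_j}-z_{i_k}),\qquad C_\sigma=\{z: z_{i_1}\ge\dots\ge z_{i_k},\ \ z_{i_k}\ge z_j\text{ for } j\notin\sigma\}.$$

Let $\chi_\sigma$ be the indicator function of $C_\sigma$. Let $R_\sigma$ be the ring of polynomials in the differences $z_i-z_j$ with $i,j\in\sigma$. It is a polynomial ring in $k-1$ variables.

The cones $C_w$ with $|w|=m$ are the *chambers*, and the hyperplanes $z_i=z_j$ are the *walls*. On $C_w$ we have $0=\ell_{w_1}\le\ell_{w_1w_2}\le\dots\le\ell_w$.

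By scaling we may take $\varepsilon=1$. The partition of [1,2] then has the cells

$$\triangle_\sigma=\{z\in C_\sigma:\ \ell_\sigma(z)\le1,\ \ \ell_{\sigma j}(z)\ge1\text{ for }j\notin\sigma\}.$$

The letters of $\sigma$ are called *active* on $\triangle_\sigma$.

**Definition 1.** Let $\mathcal A_d^r$ be the set of $s\in C^r(\mathbb R^m)$ such that $s-z_{\max}$ is bounded and $s$ equals a polynomial $p_\sigma$ of degree at most $d$ on each $\triangle_\sigma$. Its elements are called *smoothings*. A smoothing is *exact* if $p_i=z_i$ for all $i$.

Boundedness of $s-z_{\max}$ is equivalent to uniform convergence of $\varepsilon s(z/\varepsilon)$ to $z_{\max}$ as $\varepsilon\to0^+$. We assume neither symmetry nor convexity.

**Definition 2.** Let $\mathcal E$ be the affine space of functions, defined off the walls, of the form

$$\phi=z_{\max}+\sum_\sigma\chi_\sigma e^{-\ell_\sigma}Q_\sigma,\qquad Q_\sigma\in R_\sigma. \tag{4}$$

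Let $\mathcal E^r$ consist of those that extend to $C^r$ functions, and put $\mathcal E^{-1}=\mathcal E$. For integers $q,\kappa\ge0$, let $\mathcal E(q,\kappa)$ consist of those with

$$\deg Q_\sigma\le\kappa+(|\sigma|-1)(q-1)\quad\text{for all }\sigma.$$

We use two standard facts.

**Lemma 2.1.** *Given a finite polyhedral partition of $\mathbb R^m$ and a $C^r$ function for each closed cell, these functions form a $C^r$ function on $\mathbb R^m$ if and only if their derivatives of order at most $r$ agree at common points. For the partition into chambers it suffices to check common facets.*

The last assertion holds because the chambers containing a point are connected through facets containing that point.

**Lemma 2.2.** *If $\sum_k e^{\lambda_k}P_k$ vanishes on a nonempty open set, where the $\lambda_k$ are distinct linear forms and the $P_k$ are polynomials, then all $P_k$ vanish.*

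Inside $C_w$, only the prefixes of $w$ contribute to (4). Hence $\phi$ determines its *coefficients* $Q_\sigma$.

## 3. A transform and an operator which adds two derivatives

For $d\ge1$ define

$$L_ds(z)=\frac1{(d-1)!}\int_0^\infty e^{-\varepsilon}\varepsilon^d s(z/\varepsilon)\,d\varepsilon .$$

**Proposition 3.1.** *Let $r,d\ge1$.*

*(a) $L_d$ is injective on continuous functions of at most linear growth.*

*(b) $L_d$ is an affine bijection from $\mathcal A_d^r$ onto*

$$\{\phi\in\mathcal E^r:\ \deg Q_\sigma\le d-r-1\text{ whenever }|\sigma|\ge2\}.$$

*(c) Under this bijection, $p_i=z_i+Q_i/d$. For $|\sigma|\ge2$, the polynomial $p_\sigma-p_{\sigma'}$ is divisible by $(1-\ell_\sigma)^\nu$ if and only if $\deg Q_\sigma\le d-\nu$.*

*Proof.* (a) For $\lambda>0$,

$$L_ds(\lambda z)=\frac{\lambda^{d+1}}{(d-1)!}\int_0^\infty e^{-\lambda\varepsilon}\varepsilon^ds(z/\varepsilon)\,d\varepsilon .$$

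The claim follows from uniqueness of the Laplace transform.

(b), (c) Call a family $(p_\sigma)$ of polynomials of degree at most $d$ *admissible* if $p_i=z_i+b_i$ with constants $b_i$, and

$$p_\sigma-p_{\sigma'}\in(1-\ell_\sigma)^{r+1}R_\sigma\qquad(|\sigma|\ge2).$$

The pieces of any $s\in\mathcal A_d^r$ are admissible. Indeed, $\triangle_\sigma$ has nonempty interior. With each point it contains the half-lines in the directions $\pm\mathbf 1$ and $-e_j$, $j\notin\sigma$. The polynomial $p_\sigma-z_{i_1}$ is bounded on these half-lines, so it is constant on them and belongs to $R_\sigma$. Divisibility holds because $\triangle_\sigma$ and $\triangle_{\sigma'}$ share a relatively open subset of the hyperplane $\ell_\sigma=1$.

Conversely, an admissible family defines a function $s$ off the walls. The difference $s-z_{\max}$ is bounded, because active coordinates differ by at most $1$.

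For an admissible family and $|\sigma|\ge2$, expand

$$\frac{\varepsilon^d}{(d-1)!}(p_\sigma-p_{\sigma'})(z/\varepsilon)=\sum_{\nu=r+1}^d A_{\sigma,\nu}(z)\frac{(\varepsilon-\ell_\sigma(z))^\nu}{\nu!}.$$

Here $A_{\sigma,\nu}\in R_\sigma$ is homogeneous of degree $d-\nu$. These forms and the $b_i$ can be chosen freely. Inside $C_w$, the function $\varepsilon^ds(z/\varepsilon)/(d-1)!$ equals

$$S_w(\varepsilon,z)=\frac{\varepsilon^{d-1}z_{w_1}+\varepsilon^db_{w_1}}{(d-1)!}+\sum_{\sigma}\sum_{\nu=r+1}^dA_{\sigma,\nu}(z)\frac{(\varepsilon-\ell_\sigma(z))_+^\nu}{\nu!},$$

where $\sigma$ runs over the prefixes of $w$ of length at least two. Since $\ell_\sigma\ge0$ on $C_w$, integration shows that $L_ds$ has the form (4), with

$$Q_i=d\,b_i,\qquad Q_\sigma=\sum_\nu A_{\sigma,\nu}.$$

This proves (c). It also proves (b), once we show that $s\in C^r$ if and only if $L_ds\in C^r$.

Each $S_w$ is $C^r$ and positively homogeneous of degree $d$. Let $z$ lie in the common facet of $C_w$ and $C_v$, let $|\alpha|\le r$, and put $J=\partial_z^\alpha(S_w-S_v)$. The jump of $\partial^\alpha s$ at $z/\varepsilon$ is a positive multiple of $J(\varepsilon,z)$. The jump of $\partial^\alpha L_ds$ at $\lambda z$ is

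$$\lambda^{d-|\alpha|+1}\int_0^\infty e^{-\lambda\varepsilon}J(\varepsilon,z)\,d\varepsilon .$$

The first jump vanishes for all $\varepsilon>0$ if and only if the second vanishes for all $\lambda>0$. Lemma 2.1 completes the proof. □

Now define

$$M\phi(z)=\int_{[0,\infty)^m}e^{-(\xi_1+\dots+\xi_m)}\phi(z-\xi)\,d\xi,\qquad T\phi=\prod_{i=1}^m(1+\partial_i)\phi,$$

where $T$ is applied separately in each chamber.

Write $a=a(z,\tau)$ for the vector with entries $a_i=(z_i-\tau)_+$, and put $|a|=\sum_i a_i$ and $I_q=\{0,\dots,q-1\}^m$. A sum of $q$ independent standard exponential variables exceeds $t\ge0$ with probability $e^{-t}\sum_{\nu<q}t^\nu/\nu!$. Computing the expected maximum from its distribution function therefore gives

$$M^qz_{\max}=z_{\max}-\int_{-\infty}^{z_{\max}}e^{-|a|}\sum_{\alpha\in I_q}\frac{a^\alpha}{\alpha!}\,d\tau\qquad(q\ge1). \tag{5}$$

**Proposition 3.2.** *Let $q,\kappa\ge0$.*

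*(a) $T$ maps $\mathcal E$ into itself. It adds $1$ to each $Q_i$, and for $|\sigma|\ge2$ it lowers $\deg Q_\sigma$ by at least $|\sigma|-1$. In particular, $T\mathcal E(q+1,\kappa)\subset\mathcal E(q,\kappa)$.*

*(b) $M$ maps $\mathcal E$ into itself. It subtracts $1$ from each $Q_i$, and $M\mathcal E(q,\kappa)\subset\mathcal E(q+1,\kappa)$.*

*(c) For every $r\ge-1$, the map $M:\mathcal E^r\to\mathcal E^{r+2}$ is a bijection with inverse $T$.*

*Proof.* (a) We have $Tz_{\max}=z_{\max}+1$. For $\sigma=i_1\dots i_k$,

$$T(e^{-\ell_\sigma}Q_\sigma)=e^{-\ell_\sigma}\,\partial_{i_1}\cdots\partial_{i_{k-1}}(k+\partial_{i_k})Q_\sigma .$$

(b) Consider the term of (4) indexed by $\sigma=i_1\dots i_k$. In the integral defining $M$, put $y=z-\xi$ and $\tau=y_{i_k}$. For $j\notin\sigma$, integration over $y_j\le\min\{z_j,\tau\}$ gives $e^{-a_j}$. For $j\in\sigma$, the exponential factors combine to

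$$e^{-(z_j-y_j)}e^{-(y_j-\tau)}=e^{-a_j}.$$

Together with (5), this yields

$$M\phi(z)=z_{\max}+\int_{-\infty}^{z_{\max}}e^{-|a|}\Big(-1+\sum_\sigma\Pi_\sigma(z,\tau)\Big)d\tau. \tag{6}$$

Here $\Pi_\sigma=0$ unless $\tau\le z_i$ for all $i\in\sigma$. In that case, with $\mu_j=\min\{z_{i_1},\dots,z_{i_j}\}$,

$$\Pi_\sigma=\int_\tau^{\mu_{k-1}}\int_{t_{k-1}}^{\mu_{k-2}}\cdots\int_{t_2}^{\mu_1}Q_\sigma(t_1,\dots,t_{k-1},\tau)\,dt_1\cdots dt_{k-1}.$$

For $k=1$ this means $\Pi_i=Q_i$. The expression is a polynomial in $\mu_1,\dots,\mu_{k-1},\tau$ of degree at most $\deg Q_\sigma+k-1$. It is invariant under a common translation of these variables.

Let $z$ be interior to $C_w$, and let $\rho$ be the prefix of $w$ of length $p$. Consider the interval $z_{w_{p+1}}<\tau<z_{w_p}$, with $z_{w_{m+1}}=-\infty$. There the bracket in (6) is a polynomial $\Pi^\rho$ in the differences $z_i-\tau$, $i\in\rho$. This polynomial depends on $\rho$ but not on the rest of $w$.

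On the same interval $|a|=\sum_{i\in\rho}z_i-p\tau$. So the integrand has the primitive $e^{-|a|}U^\rho$, where $U^\rho=(p+\partial_\tau)^{-1}\Pi^\rho$ is a polynomial of the same degree as $\Pi^\rho$. At $\tau=z_{w_p}$ we have $|a|=\ell_\rho$. Hence $M\phi$ has the form (4), with coefficients

$$(U^\rho-U^{\rho'})\big|_{\tau=z_{w_p}},\qquad U^{\emptyset}=0.$$

For $p=1$ the coefficient is $Q_{w_1}-1$. If $\phi\in\mathcal E(q,\kappa)$, the coefficient has degree at most

$$\max_{k\le p}\{\kappa+(k-1)q\}=\kappa+(p-1)q.$$

(c) Write $M=M_1\cdots M_m$, where $M_j$ averages in the variable $z_j$. Let $h$ be continuous off the walls and of polynomial growth. Subtracting independent exponential variables from all coordinates of a point, or from all but one, gives a point that is almost surely off the walls. By dominated convergence, $Mh$ and $\prod_{i\ne j}M_ih$ are continuous. In the sense of distributions,

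$$\partial_jMh=\prod_{i\ne j}M_ih-Mh,$$

so $Mh\in C^1$. If $\phi\in\mathcal E^r$, its distributional derivatives of order at most $r+1$ are such functions $h$. Thus $M\phi\in\mathcal E^{r+2}$.

Next let $\psi\in\mathcal E^{r+2}$. Among the derivatives occurring in $T$, only $\partial_i$ and $\partial_j$ are transverse to the wall $z_i=z_j$. By Lemma 2.1, $T\psi\in\mathcal E^r$.

Finally, for $\psi\in\mathcal E^1$, each chamberwise derivative $\partial_K\psi=\prod_{i\in K}\partial_i\psi$ equals the distributional derivative. This follows by induction on the set $K$. If $j\notin K$, then $\partial_K\psi$ has no jump across a wall $z_i=z_j$, because at most one derivative in $\partial_K$ is transverse to it. All other walls are parallel to $e_j$. So applying $\partial_j$ produces no singular term.

The operator $M$ is convolution with a fundamental solution of $\prod_i(1+\partial_i)$, and all functions involved have polynomial growth. Therefore $MT\psi=\psi$ and $TM\phi=\phi$. □

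It remains to understand the conditions of order zero and one.

**Proposition 3.3.** *Let $\phi\in\mathcal E$.*

*(a) $\phi$ is continuous if and only if, on $z_i=z_j$,*

$$Q_{\sigma ij\rho}=Q_{\sigma ji\rho}, \tag{7}$$

$$Q_{\sigma i}+Q_{\sigma ij}=Q_{\sigma j}+Q_{\sigma ji}, \tag{8}$$

*for all words of the indicated forms, where $\sigma$ may be empty and $\rho$ is nonempty.*

*(b) Suppose $\phi\in\mathcal E^1$, and put $\delta_k=\max_{|\sigma|=k}\deg Q_\sigma$. Then $Q_{ij}$ and $Q_{ji}$ are never both zero, and*

$$0\le\delta_2\le\delta_3\le\dots\le\delta_m .$$

*Proof.* (a) Adjacent chambers have words $\sigma ij\pi$ and $\sigma ji\pi$, with $\sigma$ and $\pi$ possibly empty. In the difference of the two pieces, the terms indexed by prefixes of $\sigma$ cancel.

On $z_i=z_j$, the four forms $\ell_{\sigma i},\ell_{\sigma j},\ell_{\sigma ij},\ell_{\sigma ji}$ coincide. For each nonempty prefix $\rho$ of $\pi$ we have $\ell_{\sigma ij\rho}=\ell_{\sigma ji\rho}$, and this form contains a variable absent from the preceding ones. Now apply Lemma 2.2 on the wall.

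(b) Let $k=|\sigma|$ and $D=\partial_i-\partial_j$. Applied to the four forms above, $D$ gives $-k$, $k$, $k+2$ and $-(k+2)$. For $k\ge1$, continuity of $D\phi$ and Lemma 2.2 give, on the wall,

$$(k+\partial_i)Q_{\sigma i}+(k+\partial_j)Q_{\sigma j}=(k+2-D)Q_{\sigma ij}+(k+2+D)Q_{\sigma ji}. \tag{9}$$

For $k=0$ the left side is replaced by $D(z_i-z_j)=2$. Hence $Q_{ij}$ and $Q_{ji}$ are not both zero.

For $k\ge1$, put $z_i=z_j=t$. This does not change the degrees of $Q_{\sigma i}$ and $Q_{\sigma j}$. The left side of (9) becomes $(k+\partial_t)(Q_{\sigma i}+Q_{\sigma j})$, and $k+\partial_t$ preserves degrees. Thus $Q_{\sigma i}+Q_{\sigma j}$ has degree at most $\delta_{k+2}$. By (8), so does $Q_{\sigma i}-Q_{\sigma j}$. Therefore $\delta_{k+1}\le\delta_{k+2}$. □

## 4. Splines of least degree and the family of all smoothings

In this section $r\ge1$, and

$$q=\lceil r/2\rceil,\qquad d_0=r+1+(m-1)(q-1),\qquad\kappa=d-d_0 .$$

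This $d_0$ is the number in (3). Note that $r-2q$ is $-1$ for odd $r$ and $0$ for even $r$.

**Proposition 4.1.** *If $\kappa<0$, then $\mathcal A_d^r$ is empty. If $\kappa\ge0$, then*

$$L_d\mathcal A_d^r=\mathcal E^r\cap\mathcal E(q,\kappa)=M^q\big(\mathcal E^{r-2q}\cap\mathcal E(0,\kappa)\big). \tag{10}$$

*Proof.* Let $s\in\mathcal A_d^r$, so that $d\ge1$, and put $\psi=T^{q-1}L_ds$. By Propositions 3.1 and 3.2, $\psi\in\mathcal E^1$. Its coefficients with $|\sigma|=m$ have degree at most

$$d-r-1-(q-1)(m-1)=\kappa .$$

Proposition 3.3(b) gives $\kappa\ge0$ and $\psi\in\mathcal E(1,\kappa)$. Hence $L_ds=M^{q-1}\psi\in\mathcal E(q,\kappa)$.

Conversely, all coefficients of an element of $\mathcal E(q,\kappa)$ have degree at most $\kappa+(m-1)(q-1)=d-r-1$. So Proposition 3.1(b) gives the first equality in (10). Proposition 3.2 gives the second. □

To describe the optimal spline, define for $a\in[0,\infty)^m$

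$$B_{N,\alpha}(a)=\frac{N!}{\alpha!\,(N-|\alpha|)!}\,a^\alpha(1-|a|)_+^{N-|\alpha|},\qquad F=\sum_{\alpha\in I_q}B_{d_0-1,\alpha}.$$

Here $t_+^0$ denotes the indicator of $t>0$. All exponents of $(1-|a|)_+$ in $F$ are at least $r-q+1\ge1$, so $F$ is Lipschitz.

For $|a|\le1$, suppose that each of $d_0-1$ people is independently born on day $i$ with probability $a_i$, and on none of the days $1,\dots,m$ otherwise. Then $F(a)$ is the probability that none of these $m$ days is the birthday of $q$ or more people.

**Theorem 4.2.** *Let $m\ge2$ and $r\ge1$.*

*(a) $\mathcal A_d^r$ is nonempty if and only if $d\ge d_0$.*

*(b) For $\kappa=d-d_0\ge0$, the affine space $\mathcal A_d^r$ has dimension*

$$\sum_{k=0}^{\min\{m-1,\kappa\}}\frac{m!}{(m-k-1)!}\binom{\kappa}{k}\quad\text{for odd }r,$$

$$\sum_{k=0}^{\min\{m-1,\kappa\}}\binom mk(\kappa-k+1)^k\quad\text{for even }r.$$

*(c) $\mathcal A_{d_0}^r$ contains a unique exact smoothing, namely*

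$$s^*(z)=z_{\max}+\frac q{d_0}-\int_{-\infty}^{z_{\max}}F\big((z_1-\tau)_+,\dots,(z_m-\tau)_+\big)\,d\tau. \tag{11}$$

*Proof.* (a) This follows from Proposition 4.1, since $z_{\max}\in\mathcal E^0\cap\mathcal E(0,\kappa)$ for every $\kappa\ge0$.

(b) By (10), we must find the dimension of $\mathcal E^{r-2q}\cap\mathcal E(0,\kappa)$.

Let $r$ be odd. Then there are no continuity conditions. There are $m!/(m-k-1)!$ words of length $k+1$. Each carries an arbitrary polynomial of degree at most $\kappa-k$ in $k$ variables, which has $\binom\kappa k$ coefficients. This gives the first formula.

Let $r$ be even. We count the solutions of (7) and (8) with $\deg Q_\sigma\le\kappa+1-|\sigma|$. Expand each $Q_\sigma$ in monomials $u^\alpha$, $\alpha\in\mathbb Z_{\ge0}^{m-1}$, in the consecutive gaps $u_l=z_{i_l}-z_{i_{l+1}}$.

Consider the wall where the letters in positions $l$ and $l+1$ are exchanged. There $u_l=0$, while the other gaps are independent and agree for the two orders. Thus the equations separate according to $\alpha$. For a given $\alpha$, only positions $l$ with $\alpha_l=0$ impose conditions.

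Fix $\alpha$, and let $p$ be the largest index with $\alpha_p>0$. Put $p=0$ if $\alpha=0$. The coefficient $c_\sigma$ of $u^\alpha$ in $Q_\sigma$ can be nonzero only if

$$p<|\sigma|\le\kappa+1-|\alpha| .$$

For $|\sigma|>p$, let $K_l$ be the set of the first $l$ letters of $\sigma$, with $K_0=\emptyset$. Call $(K_l)_{\alpha_l>0}$ the *flag* of $\sigma$. Condition (7) says exactly that $c_\sigma$ depends only on the flag, the set $K\supseteq K_p$ of letters of $\sigma'$, and the last letter $i$.

Fix the flag and write $c_\sigma=c(K,i)$. Condition (8) is trivial at positions $l<p$. At positions $l>p$ it reads

$$c(K,i)+c(K\cup\{i\},j)=c(K,j)+c(K\cup\{j\},i).$$

This says that the sum of $c$ along a maximal chain from $K$ to $\{1,\dots,m\}$ is independent of the chain. Equivalently,

$$c(K,i)=\gamma(K)-\gamma(K\cup\{i\})$$

for a unique function $\gamma$ on the supersets of $K_p$ with $\gamma(\{1,\dots,m\})=0$. The degree bound is equivalent to $\gamma(K)=0$ for $|K|>\kappa-|\alpha|$.

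There is therefore one free parameter for each choice of $\alpha$, a flag, and a set $K\supseteq K_p$ with $|K|\le m-1$ and $|\alpha|\le\kappa-|K|$. Fix $K$ with $|K|=k$. Sending $\alpha$ and the flag to the function

$$i\longmapsto\sum_{l:\ \alpha_l>0,\ i\in K_l}\alpha_l$$

is a bijection onto the set of functions $K\to\{0,\dots,\kappa-k\}$. Its inverse takes superlevel sets. There are $(\kappa-k+1)^k$ such functions, which gives the second formula.

(c) The elements of $\mathcal E(0,0)$ are $z_{\max}+\sum_iQ_i\chi_i$ with constants $Q_i$. By (10) and Propositions 3.1(c) and 3.2(b), exactness means that $Q_i=q$ for all $i$. Hence there is a unique exact smoothing in $\mathcal A_{d_0}^r$, and its transform is $M^qz_{\max}+q$.

The right side of (11) is continuous and differs from $z_{\max}$ by a bounded function. We have the classical Poissonization identity

$$\frac1{N!}\int_0^\infty e^{-\varepsilon}\varepsilon^NB_{N,\alpha}(a/\varepsilon)\,d\varepsilon=e^{-|a|}\frac{a^\alpha}{\alpha!}.$$

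With $N=d_0-1$, this identity and (5) show that $L_{d_0}$ also maps the right side of (11) to $M^qz_{\max}+q$. Proposition 3.1(a) now proves (11). □

The optimal spline has error and gradient properties analogous to those proved for the cubic in [2, Propositions 3.1 and 3.3]. It is also convex.

**Proposition 4.3.** *The spline $s^*$ is symmetric and has the following properties.*

*(a) $\partial_is^*\ge0$ and $\sum_i\partial_is^*=1$. On $\triangle_\sigma$, $\partial_is^*=0$ for $i\notin\sigma$.*

*(b) $z_{\max}\le\varepsilon s^*(z/\varepsilon)\le z_{\max}+q\varepsilon/d_0$ for all $\varepsilon>0$.*

*(c) $s^*$ is convex.*

*Proof.* Symmetry is clear from (11). Put $N=d_0-1$.

(a) Off $|a|=1$ we have $\partial B_{N,\alpha}/\partial a_i=N(B_{N-1,\alpha-e_i}-B_{N-1,\alpha})$, where terms with a negative index are zero. The sum defining $F$ telescopes:

$$G_i:=-\frac{\partial F}{\partial a_i}=N\sum_{\alpha\in I_q,\ \alpha_i=q-1}B_{N-1,\alpha}\ge0 .$$

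Since $F(0)=1$, both occurrences of $z_{\max}$ in (11) may be replaced locally by the same larger constant. Differentiating under the integral gives

$$\partial_is^*(z)=\int_{-\infty}^{z_i}G_i(a(z,\tau))\,d\tau\ge0. \tag{12}$$

The other assertions follow from $p_\sigma-z_{i_1}\in R_\sigma$.

(b) It suffices to take $\varepsilon=1$. The upper bound follows from $F\ge0$. For the lower bound, decrease all coordinates except $z_i$ until the point enters $\triangle_i$. By (a) and exactness, $s^*(z)\ge z_i$.

(c) For $j\ne i$, the function $G_i$ is nonincreasing in $a_j$. If $r=1$, this holds because $G_i$ is the indicator of $|a|<1$. If $r\ge2$, the exponents of $(1-|a|)_+$ in $G_i$ are at least $r-q\ge1$. Then $G_i$ is Lipschitz, and the same telescoping gives $\partial G_i/\partial a_j\le0$.

By (12), the Hessian of $s^*$ inside each cell has nonpositive off-diagonal entries. By (a), its rows sum to zero. It is therefore positive semidefinite. Since $s^*\in C^1$, convexity follows. □

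For $r\ge3$, inactive constraints affect the formula even where only two constraints are active.

**Corollary 4.4.** *Let $r\ge1$ and $s\in\mathcal A_d^r$. For $|\sigma|=k\ge2$, the polynomial $p_\sigma-p_{\sigma'}$ is divisible by*

$$(1-\ell_\sigma)^{r+1+(m-k)(q-1)}.$$

*If $r\ge3$ and $i\ne j$, at least one of $p_{ij}$ and $p_{ji}$ has degree at least $m+2$. Consequently, there is no sequence of $C^3$ smoothings on these partitions, one for each $m$, whose pieces with two active indices are independent of $m$.*

*Proof.* By (10), $\deg Q_\sigma\le d-r-1-(m-k)(q-1)$. Proposition 3.1(c) gives the divisibility. By Proposition 3.3(b), at least one of $p_{ij}-p_i$ and $p_{ji}-p_j$ is nonzero. Its degree is at least $r+1+(m-2)(q-1)$, which is at least $m+2$ when $r\ge3$. □

## 5. The unsorted partition, examples and remarks

### 5.1. The unsorted partition

Locating a cell $\triangle_\sigma$ involves sorting the active constraints, and the experiments in [2] show that the cell search can take a substantial part of the running time. One may therefore ask for a smoothing whose piece $p_\sigma=p_S$ depends only on the set $S$ of letters of $\sigma$. We call such a smoothing *unsorted*. The next proof uses a doubling of smoothness of the kind found in [8,9].

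**Theorem 5.1.** *For $m\ge2$ and $r\ge1$, the least degree of an unsorted $C^r$ smoothing is $2^{m-1}(r-1)+2$.*

*Proof.* Write $P_S=\varepsilon^dp_S(z/\varepsilon)$ and $h_{S,i}=\varepsilon-\sum_{l\in S}(z_l-z_i)$. We abbreviate $S\cup\{i\}$ to $Si$.

An unsorted admissible family is automatically $C^r$. To see this, fix $z$ and let $\tau$ solve $\sum_i(z_i-\tau)_+=1$. The active sets of the cells containing $z$ are the sets between $\{i:z_i>\tau\}$ and $\{i:z_i\ge\tau\}$. Whenever $S$ and $Si$ are both in this range, $h_{S,i}(1,z)=0$. So Lemma 2.1 applies.

Let $|S|=k\ge1$, and let $i,j\notin S$ be distinct. Put $X=h_{Sj,i}$ and $Y=h_{Si,j}$. Then

$$(k+2)h_{S,i}=(k+1)X+Y,\qquad(k+2)h_{S,j}=X+(k+1)Y.$$

For an admissible family we can therefore write

$$P_{Si}-P_S=\sum_{n\ge1}b_n\big((k+1)X+Y\big)^n,\qquad P_{Sj}-P_S=\sum_{n\ge1}c_n\big(X+(k+1)Y\big)^n,$$

where $b_n,c_n$ are polynomials in $\varepsilon$ and $(z_l)_{l\in S}$. The coefficient of $X^\mu Y^\nu$ in $P_{Si}-P_{Sj}$ is

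$$\binom{\mu+\nu}{\mu}\big(b_{\mu+\nu}(k+1)^\mu-c_{\mu+\nu}(k+1)^\nu\big).$$

Let $\rho\ge1$. For $1\le n<2\rho$, at least two pairs $\mu,\nu\le\rho$ have sum $n$, and they give independent linear combinations of $b_n,c_n$. Hence

$$P_{Si}-P_{Sj}\in(X^{\rho+1},Y^{\rho+1})\iff b_n=c_n=0\ \ (n<2\rho)\ \text{ and }\ b_{2\rho}=c_{2\rho}. \tag{13}$$

Put $\rho_k=2^{m-k}(r-1)+1$, so that $\rho_{k-1}+1=2\rho_k$. Consider the condition

$$(\mathrm H_k)\qquad h_{S,i}^{\rho_k+1}\text{ divides }P_{Si}-P_S\text{ whenever }|Si|=k.$$

*Lower bound.* Every unsorted $C^r$ smoothing satisfies $(\mathrm H_m)$. Comparing $P_{Si}$ and $P_{Sj}$ with $P_{Sij}$ and using (13), we see that $(\mathrm H_k)$ implies $(\mathrm H_{k-1})$ for $k\ge3$. Thus $(\mathrm H_2)$ holds.

Write $p_{\{1,2\}}=z_2+\theta(z_1-z_2)$. Then $\theta'(1)=1$, $\theta'(-1)=0$, and $(1-t^2)^{\rho_2-1}$ divides the nonzero polynomial $\theta''(t)$. Hence $d\ge2\rho_2=2^{m-1}(r-1)+2$.

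*Upper bound.* Take $d=2\rho_2$ and $p_{\{i\}}=z_i$. Choose $\theta''$ proportional to $(1-t^2)^{\rho_2-1}$, with $\theta(-1)=\theta'(-1)=0$ and $\theta'(1)=1$. Then $\theta(t)-\theta(-t)=t$. So the polynomials $p_{\{i,j\}}=z_j+\theta(z_i-z_j)$ are symmetric and satisfy $(\mathrm H_2)$.

Suppose that pieces satisfying $(\mathrm H_2),\dots,(\mathrm H_{k-1})$ have been chosen for sets of size less than $k$, compatibly with all permutations of the indices. Let $|U|=k\ge3$. The forms $X_i=h_{U\setminus i,i}$, $i\in U$, are a basis of the linear forms in $\varepsilon$ and the differences of the $z_l$, $l\in U$. Thus

$$V_i=P_{U\setminus i}-\frac{\varepsilon^{d-1}}k\sum_{l\in U}z_l$$

is a form of degree $d$ in these variables. By symmetry, $(\mathrm H_{k-1})$ and (13),

$$V_i-V_j\in(X_i^{\rho_k+1},X_j^{\rho_k+1}).$$

Define a form $V$ of degree $d$ as follows. Give $X^\alpha$ the coefficient it has in $V_i$, for any $i$ with $\alpha_i\le\rho_k$. If there is no such $i$, give it coefficient zero. The last display shows that $V$ is well defined. It is symmetric, and $X_i^{\rho_k+1}$ divides $V-V_i$. Therefore

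$$P_U=V+\frac{\varepsilon^{d-1}}k\sum_{l\in U}z_l$$

satisfies $(\mathrm H_k)$. Since every $\rho_k\ge r$, the induction produces an admissible family. □

### 5.2. Examples

Table 1 lists the first cases of Theorems 4.2 and 5.1.

**Table 1.** Least degree of a $C^r$ smoothing of the maximum of $m$ numbers.

| $r$ | Morgan–Scott partition of type two | Unsorted partition |
|---|---|---|
| 1 | $2$ | $2$ |
| 2 | $3$ | $2^{m-1}+2$ |
| 3 | $m+3$ | $2^m+2$ |
| 4 | $m+4$ | $3\cdot2^{m-1}+2$ |
| 5 | $2m+4$ | $2^{m+1}+2$ |

**Example 5.1.** For $r=2$, Theorem 4.2 shows that (2), with $\varepsilon=1$, is the only $C^2$ cubic smoothing on its partition up to an additive constant. It is convex, and

$$s_3^2(z;1)=z_{\max}+\frac13-\int_{-\infty}^{z_{\max}}\Big(1-\sum_i(z_i-\tau)_+\Big)_+^2d\tau .$$

**Example 5.2.** For $r=3$, the optimal spline is (11) with $q=2$, $d_0=m+3$ and

$$F(a)=\sum_{K\subseteq\{1,\dots,m\}}\frac{(m+2)!}{(m+2-|K|)!}\,(1-|a|)_+^{m+2-|K|}\prod_{i\in K}a_i .$$

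Only subsets of the active indices contribute to the integral. For $m=2$ and $t=|z_1-z_2|$, we obtain the quintic

$$s^*=z_{\max}+\tfrac14(1-t)_+^4-\tfrac1{10}(1-t)_+^5 .$$

### 5.3. Remarks

(1) If $f$ and the $g_i$ are $C^r$ with $r\ge3$, replacing (2) by $\varepsilon s^*(z/\varepsilon)$ makes the homotopy of [2] of class $C^{r-1}$ for positive values of the homotopy parameter. This meets the smoothness hypothesis of the classical parameterized Sard theorem. The cost is high: the largest test in [2] has $m=10^7$, for which a $C^3$ smoothing on the same partition needs degree $10^7+3$. The use of Bates's theorem there thus saves $m$ degrees.

(2) The lower bounds concern the two partitions studied here. If other partitions are allowed, the usual box spline argument [13] gives a $C^r$ approximation of degree $r+1$, by averaging $z_{\max}$ along $r$ segments in general position.

(3) Theorem 4.2(b) counts the splines at bounded distance from $z_{\max}$. It does not give the dimension of the whole spline space on the partition.
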